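# A Short Proof of the Prediction Error Bound for Nonparametric Maximum Likelihood in Mixture of Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric maximum likelihood estimator (NPMLE) for a mixture of linear regressions estimates the conditional density of the response at a parametric Hellinger rate, up to logarithmic factors. This finite-sample result of Jiang and Guntuboyina rests on a metric entropy bound for the class of mixture densities. We give a short, self-contained proof that needs no entropy bound. The likelihood is dominated by a polynomial in finitely many moments of the mixing measure, and Cramer's rule bounds this polynomial by its values at finitely many nonrandom points. The argument retains the full dependence on the size of the support, gives an explicit constant, and also covers polynomial regression and random design. We also correct the dependence on the noise level in the original statement, which fails when the noise level is very large.

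**Keywords:** barycentric spanner, finite-sample Hellinger error, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE), polynomial majorant

## 1 Introduction

### 1.1 Mixture of regressions

Let $Y$ be a real response and $x\in\mathbb R^p$ a regressor. In a mixture of linear regressions, each observation has its own coefficient vector $\beta$, drawn from a probability measure $G$, and $Y$ equals $x^\top\beta$ plus independent $N(0,\sigma^2)$ noise. With $\phi$ denoting the standard normal density, the density of $Y$ given $x$ is

$$f_x^G(y)=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,\mathrm dG(\beta).$$

We take $\sigma>0$ to be known. Let $\mathcal G$ be the set of probability measures on the ball $K=\{\beta:\|\beta\|\le R\}$, where $R>0$. Given independent observations $(x_1,y_1),\dots,(x_n,y_n)$ generated under an unknown $G^*\in\mathcal G$, the NPMLE is any measurable choice of

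$$\hat G\in\arg\max_{G\in\mathcal G}\ \prod_{i=1}^n f_{x_i}^G(y_i).\tag{1.1}$$

The main statistical theorem of Jiang and Guntuboyina (2021, Theorem 3.1) bounds the average squared Hellinger error of the fitted densities $f^{\hat G}_{x_i}$. For bounded regressors and fixed $R$ and $\sigma$, the bound has order $n^{-1}(\log n)^{p+1}$. This paper is about how to prove it simply.

### 1.2 Related work

Hellinger rates for maximum likelihood are usually derived from entropy bounds (Wong and Shen, 1995). For Gaussian location mixtures this was done by Ghosal and van der Vaart (2001), Zhang (2009), and Saha and Guntuboyina (2020). Jiang and Guntuboyina (2021) carried the method over to regression. They partition $K$ and use Carathéodory's theorem to replace $G$ by a discrete measure with the same local moments. A moment matching lemma controls the resulting error. They then round the atoms to one net and the weights to another, and transfer the resulting supremum norm cover to a bound on likelihood ratios.

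Recent work on mixtures without regressors also constructs covers. Jiang (2026, Proposition 4) uses moment matching and a finite net of densities. Zhang (2026) streamlines the entropy calculation for one-dimensional exponential family mixtures by covering Chebyshev moments, with constants that depend on the support. Chen and Wu (2026) and Wang and Li (2026) obtain smaller logarithmic factors for location mixtures through more delicate local bracketing bounds.

The ingredients of our proof are classical. The partition of $K$ and the use of Markov's inequality on the square root of a likelihood ratio follow Zhang (2009) and Jiang and Guntuboyina (2021). The Hermite expansion is a standard link between Gaussian mixtures and moments (see, e.g., Wu and Yang, 2020). Maximizing a determinant is the device behind Auerbach bases, Fekete points, and the barycentric spanners of Awerbuch and Kleinberg (2008). Counting the monomials in a product of $n$ linear forms is familiar from universal portfolios (Cover and Ordentlich, 1996). We are not aware of earlier work that combines these ideas to bound the error of an NPMLE.

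### 1.3 Main results

We prove the prediction error bound (Theorem 2.1) from two observations.

1. Each density $f_x^G$ lies below a function that has almost the same integral and is linear in $D$ moments of $G$. The likelihood therefore lies below a homogeneous polynomial of degree $n$ in these moments.
2. On any bounded subset of $\mathbb R^D$, all such polynomials are controlled by their values at one fixed collection of at most $\binom{n+D-1}{n}$ points of that subset.

We apply the second observation to the moment vectors of the measures with large prediction error. Markov's inequality at each selected point then finishes the proof.

The simplification comes from the fact that the selected measures need not be close to $\hat G$. Thus the proof has no metric on the model, no moment matching or Carathéodory reduction, and no net of atoms, weights, moments or densities. It also needs no truncation of the responses.

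One correction to the original statement is necessary. The estimation problem is invariant under a change of units, but the printed rate contains a factor $1/\sqrt\sigma$ inside its logarithms. We prove the invariant bound, which equals the printed one at $\sigma=1$ and is at least as strong for $\sigma<1$. Proposition 2.1 recovers the printed form for a wide range of $\sigma$ and shows that it is false if $\sigma$ is unrestricted.

### 1.4 Notation and organization

We write $f^*_x=f_x^{G^*}$ and $\operatorname{Log}v=\max(1,\log v)$. The squared Hellinger distance and the fixed design loss are

$$\mathfrak H^2(f,g)=\int(\sqrt f-\sqrt g)^2=2-2\int\sqrt{fg},\qquad \mathfrak H_n^2(f^G,f^*)=\frac1n\sum_{i=1}^n\mathfrak H^2(f^G_{x_i},f^*_{x_i}).$$

Section 2 states the results and Section 3 concludes. Appendix A contains the entire proof of the main theorem. Appendix B gives the two extensions, and Appendix C treats the scale parameter.

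## 2 Bounds on prediction error

We begin with fixed design.

**Theorem 2.1 (Fixed design).** *Let $x_1,\dots,x_n$ be fixed with $\max_i\|x_i\|\le B$, where $B>0$. Let $G^*\in\mathcal G$, and let $y_1,\dots,y_n$ be independent with densities $f^*_{x_1},\dots,f^*_{x_n}$. Put $M=RB/\sigma$, $C_p=5\cdot36^p$, and*

$$\epsilon_n^2=\frac1n\max\left\{(\operatorname{Log}n)^{p+1},\ M^p\Big(\operatorname{Log}\frac n{M^p}\Big)^{\frac p2+1}\right\}.\tag{2.1}$$

*Then the estimator (1.1) satisfies*

$$\mathbb P\Big\{\mathfrak H_n(f^{\hat G},f^*)\ge t\epsilon_n\sqrt{C_p}\Big\}\le\exp(-nt^2\epsilon_n^2)\qquad\text{for all }t\ge1,\tag{2.2}$$

$$\mathbb E\,\mathfrak H_n^2(f^{\hat G},f^*)\le C_p\epsilon_n^2.\tag{2.3}$$

No relation between $n$ and $M$ is assumed. The proof uses only that $\hat G$ belongs to $\mathcal G$ and has likelihood at least that of $G^*$.

Linearity in $\beta$ is not essential. The next result corresponds to Theorem 3.2 of Jiang and Guntuboyina (2021).

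**Theorem 2.2 (Polynomial regression).** *Replace $x^\top\beta$ in the model by $r(x,\beta)$. Suppose that each $r(x_i,\cdot)$ is a polynomial of degree at most $\zeta\ge1$ and is $\mathfrak L$-Lipschitz on $K$, where $\mathfrak L>0$. Then (2.2) and (2.3) hold with $M=R\mathfrak L/\sigma$ and*

$$\epsilon_n^2=\frac{\zeta^p}n\max\left\{\Big(\operatorname{Log}\frac n{\zeta^p}\Big)^{p+1},\ M^p\Big(\operatorname{Log}\frac n{(\zeta M)^p}\Big)^{\frac p2+1}\right\}.$$

### 2.1 Random design

When the regressors are drawn from a distribution $\mu$, we use the loss $\mathfrak H_\mu^2(f^G,f^*)=\int\mathfrak H^2(f_x^G,f_x^*)\,\mathrm d\mu(x)$.

**Theorem 2.3 (Random design).** *Let $G^*\in\mathcal G$. Let the pairs $(x_i,y_i)$ be independent, with $x_i\sim\mu$ and with $y_i$ having conditional density $f^*_{x_i}$. If $\mu\{\|x\|\le B\}=1$, then (2.2) and (2.3) hold for $\mathfrak H_\mu$, with $\epsilon_n$ and $C_p$ as in Theorem 2.1.*

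Since $n\epsilon_n^2\ge\log n$, it follows that $\int\mathfrak H(f_x^{\hat G},f_x^*)\,\mathrm d\mu(x)\le\epsilon_n\sqrt{C_p}$ with probability at least $1-1/n$. The corresponding Theorem 3.3 of Jiang and Guntuboyina (2021) has two further terms, which come from a separate empirical process argument.

### 2.2 Dependence on the scale parameter

The rate printed in Jiang and Guntuboyina (2021) is

$$\tilde\epsilon_n^2=\frac1n\max\left\{\Big(\operatorname{Log}\frac n{\sqrt\sigma}\Big)^{p+1},\ M^p\Big(\operatorname{Log}\frac n{\sqrt\sigma M^p}\Big)^{\frac p2+1}\right\}.$$

Multiplying all $x_i$, all $y_i$, $B$ and $\sigma$ by a common positive factor changes $\tilde\epsilon_n$, although it leaves $\hat G$, $M$ and the loss unchanged.

**Proposition 2.1.** *(i) Theorem 2.1 remains true with $\tilde\epsilon_n$ in place of $\epsilon_n$ and $\kappa^{p+1}C_p$ in place of $C_p$, where one may take*

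- *$\kappa=1$ if $\sigma\le1$;*
- *$\kappa=2$ if $1<\sigma\le n/\max(1,M)^p$;*
- *$\kappa=1+\log\sqrt\sigma$ for any $\sigma>1$.*

*(ii) With $\tilde\epsilon_n$ and a constant depending only on $p$, neither (2.2) nor (2.3) holds for all $\sigma$, whichever estimator is used.*

The discrepancy can be traced to the step $\int\sqrt f\le(\int f)^{1/2}$ in the original proof, which is invalid for Lebesgue measure on $\mathbb R$. For the $N(0,\sigma^2)$ density, the left side equals $(8\pi)^{1/4}\sqrt\sigma$.

## 3 Conclusions

The nearly parametric prediction error of the NPMLE follows from a one-sided Taylor approximation and a dimension count. The Gaussian kernel enters only through Lemma A.1, so the argument applies to any mixture model with a majorant of the same kind. We have not tried to improve the logarithmic factors. The results of Wang and Li (2026) for location mixtures suggest that they are not optimal.

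## Appendix A Hellinger accuracy

We first establish the two observations of Section 1.3 and then prove Theorem 2.1. Dividing all $x_i$ and $y_i$ by $\sigma$, we may assume that $\sigma=1$ and $M=RB$.

**Lemma A.1.** *For every integer $k\ge1$, there are an integer $D\le(k+1)^p(1+10M/\sqrt k)^p$, a bounded map $m:\mathcal G\to\mathbb R^D$, and a Borel map $w:\mathbb R^p\times\mathbb R\to\mathbb R^D$ with the following property. For all $G\in\mathcal G$ and $\|x\|\le B$, the function $q_x^G(y)=w(x,y)^\top m(G)$ satisfies*

$$q_x^G\ge f_x^G\qquad\text{and}\qquad\int(q_x^G-f_x^G)\,\mathrm dy\le3^{-k}.\tag{A.1}$$

*Proof of Lemma A.1.* The generating function of the Hermite polynomials $\mathrm{He}_j$ gives the everywhere absolutely convergent expansion

$$\phi(z-u)=\sum_{j\ge0}h_j(z)u^j,\qquad h_j=\frac{\phi\,\mathrm{He}_j}{j!}.$$

Since $\int\mathrm{He}_j^2\,\phi=j!$, the Cauchy–Schwarz inequality gives $\int|h_j|\le(j!)^{-1/2}\le(e/j)^{j/2}$ for $j\ge1$. Put $\rho=\sqrt k/5$ and

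$$b(z)=\sum_{j>k}|h_j(z)|\rho^j,\qquad P(z,u)=b(z)+\sum_{j=0}^kh_j(z)u^j.$$

As $\sqrt e/5<1/3$, we have

$$0\le P(z,u)-\phi(z-u)\le2b(z)\quad\text{for }|u|\le\rho,\qquad\int2b\le2\sum_{j>k}3^{-j}=3^{-k}.\tag{A.2}$$

Let $c_1,\dots,c_J$ be a maximal $(\rho/B)$-separated subset of $K$. Comparing volumes gives $J\le(1+2RB/\rho)^p=(1+10M/\sqrt k)^p$. Partition $K$ into Borel sets $K_l$ lying within distance $\rho/B$ of $c_l$, and define

$$q_x^G(y)=\sum_{l=1}^J\int_{K_l}P\big(y-x^\top c_l,\ x^\top\beta-x^\top c_l\big)\,\mathrm dG(\beta).\tag{A.3}$$

The second argument of $P$ has absolute value at most $\rho$. Replacing $P(z,u)$ by $\phi(z-u)$ in (A.3) gives $f_x^G(y)$, so (A.1) follows from (A.2) and Tonelli's theorem.

Each integrand in (A.3) is a polynomial in $\beta$ of degree at most $k$. Hence $q_x^G(y)$ is a linear function of the vector $m(G)$ with entries $\int_{K_l}\beta^\alpha\,\mathrm dG$, where $l\le J$ and $|\alpha|\le k$. There are at most $J(k+1)^p$ entries, and they are bounded because $K$ is bounded. □

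**Lemma A.2.** *Let $S\subset\mathbb R^D$ be bounded and nonempty, and let $N=\binom{n+D-1}{n}$. There are points $s_1,\dots,s_d\in S$, with $d\le N$, such that every homogeneous polynomial $F$ of degree $n$ satisfies*

$$\sup_{s\in S}|F(s)|\le2\sum_{j=1}^d|F(s_j)|.$$

*Proof of Lemma A.2.* The restrictions of these polynomials to $S$ form a vector space of dimension $d\le N$. We may assume $d\ge1$ and choose a basis $F_1,\dots,F_d$. The determinant $\Delta(s_1,\dots,s_d)=\det(F_i(s_j))$ is bounded on $S^d$, and by linear independence it is not identically zero. Choose $s_1,\dots,s_d$ at which $|\Delta|$ is at least half its supremum. By Cramer's rule,

$$F(s)=\sum_{j=1}^d\frac{\Delta(s_1,\dots,s_{j-1},s,s_{j+1},\dots,s_d)}{\Delta(s_1,\dots,s_d)}\,F(s_j),\qquad s\in S,$$

for each basis element $F$, and hence for every $F$. Each ratio has absolute value at most $2$. □

*Proof of Theorem 2.1.* Set

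$$a=\max(1,M)^p,\qquad L=\operatorname{Log}(n/a),\qquad k=\lceil2L\rceil,$$

and take $D$, $m$ and $q$ from Lemma A.1. Fix $\tau>0$ and let $\mathcal B=\{G\in\mathcal G:n\mathfrak H_n^2(f^G,f^*)\ge\tau\}$. We bound $\mathbb P\{\hat G\in\mathcal B\}$, and may assume that $\mathcal B$ is nonempty. Define

$$Z(G)=\prod_{i=1}^n\frac{q^G_{x_i}(y_i)}{f^*_{x_i}(y_i)}\ge0.$$

By (A.1) and (1.1), $Z(\hat G)\ge1$. For each data set, $Z(G)$ is a homogeneous polynomial of degree $n$ in $m(G)$. Lemma A.2 with $S=m(\mathcal B)$ therefore gives $G_1,\dots,G_d\in\mathcal B$, which do not depend on the data, such that $d\le N$ and $\sup_{\mathcal B}Z\le2\sum_jZ(G_j)$. Taking square roots,

$$\mathbf 1\{\hat G\in\mathcal B\}\le\sqrt2\sum_{j=1}^d\sqrt{Z(G_j)}.\tag{A.4}$$

By (A.1) and the Cauchy–Schwarz inequality,

$$\int\sqrt{q_x^Gf_x^*}\le\int\sqrt{f_x^Gf_x^*}+\int\sqrt{(q_x^G-f_x^G)f_x^*}\le1-\tfrac12\mathfrak H^2(f_x^G,f_x^*)+3^{-k/2}.\tag{A.5}$$

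Note that $n3^{-k/2}\le ne^{-L}\le a$. Independence and the inequality $1+v\le e^v$ now give, for each $G\in\mathcal B$,

$$\mathbb E\sqrt{Z(G)}=\prod_{i=1}^n\int\sqrt{q^G_{x_i}f^*_{x_i}}\le e^{a-\tau/2}.\tag{A.6}$$

Taking expectations in (A.4), we obtain

$$\mathbb P\{\hat G\in\mathcal B\}\le\sqrt2\,Ne^{a-\tau/2}.\tag{A.7}$$

It remains to express (A.7) in terms of $\epsilon_n$. The number $N$ is the coefficient of $z^n$ in $(1-z)^{-D}$, so $N\le z^{-n}(1-z)^{-D}$ for $0<z<1$. The choice $z=n/(n+a)$ gives

$$N\le(1+a/n)^n(1+n/a)^D\le e^{a+2DL}.$$

Since $k\ge2L$ and $k+1\le4L$, we have $D\le(4L+32M\sqrt L)^p\le36^p\max(L,M\sqrt L)^p$. Also, $L$ is at most each of the two logarithms in (2.1). Therefore

$$1\le a\le n\epsilon_n^2\qquad\text{and}\qquad DL\le36^p\,n\epsilon_n^2.\tag{A.8}$$

Thus $\log(\sqrt2Ne^a)\le(3+2\cdot36^p)n\epsilon_n^2\le(C_p/2-1)n\epsilon_n^2$, and (A.7) yields

$$\mathbb P\big\{n\mathfrak H_n^2(f^{\hat G},f^*)\ge\tau\big\}\le\exp\Big(\frac{(C_p-2)n\epsilon_n^2-\tau}2\Big)\qquad\text{for all }\tau>0.$$

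Taking $\tau=t^2C_pn\epsilon_n^2$ with $t\ge1$ proves (2.2). Integrating the minimum of this bound and $1$ over $\tau$ gives

$$n\,\mathbb E\,\mathfrak H_n^2(f^{\hat G},f^*)\le(C_p-2)n\epsilon_n^2+2\le C_pn\epsilon_n^2,$$

which is (2.3). □

## Appendix B Polynomial regression and random design

*Proof of Theorem 2.2.* Dividing the $y_i$ and $r$ by $\sigma$, we may assume $\sigma=1$. In the proof of Lemma A.1, replace $B$ by $\mathfrak L$, $x^\top\beta$ by $r(x,\beta)$, and $x^\top c_l$ by $r(x,c_l)$. Then (A.1) holds at every design point. The integrands in (A.3) have degree at most $k\zeta$, so the bound on $D$ is multiplied by at most $\zeta^p$.

In the proof of Theorem 2.1, take $a=\zeta^p\max(1,M)^p$. The new rate satisfies $n\epsilon_n^2\ge\zeta^pL\max(L,M\sqrt L)^p$. Hence (A.8) still holds, and the other steps are unchanged. □

*Proof of Theorem 2.3.* In the proof of Theorem 2.1, define $\mathcal B$ using $\mathfrak H_\mu$. This set is nonrandom, and so are $G_1,\dots,G_d$. Integrating (A.5) with respect to $\mu$ gives, for $G\in\mathcal B$,

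$$\mathbb E\sqrt{Z(G)}=\Big(\iint\sqrt{q_x^Gf_x^*}\,\mathrm dy\,\mathrm d\mu(x)\Big)^n\le e^{a-\tau/2}.$$

This replaces (A.6), and the other steps are unchanged. □

## Appendix C Dependence on the scale parameter

Part (ii) of Proposition 2.1 reflects the known fact that compactly supported Gaussian location mixtures cannot be estimated at the exact rate $1/n$ (see Chen and Wu, 2026, Appendix E, and the references there). We include a direct proof by Assouad's method.

*Proof of Proposition 2.1.* (i) In each case we claim that $\operatorname{Log}v\le\kappa\operatorname{Log}(v/\sqrt\sigma)$ for $v\in\{n,n/M^p\}$. The first case is immediate. In the second, $\sigma\le v$, so $v/\sqrt\sigma\ge\sqrt v$. The third follows from $\operatorname{Log}v\le\operatorname{Log}(v/\sqrt\sigma)+\log\sqrt\sigma$.

Consequently $\epsilon_n^2\le\kappa^{p+1}\tilde\epsilon_n^2$, which gives the expectation bound. For the tail bound, apply (2.2) with $t\kappa^{(p+1)/2}\tilde\epsilon_n/\epsilon_n\ge1$ in place of $t$.

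(ii) Take $R=1$, $B=\sigma=n^2$ and $x_i=(\sigma,0,\dots,0)^\top$. Then $M=1$ and $\tilde\epsilon_n^2=1/n$. Either bound would imply a risk of $O(1/n)$ uniformly in $G^*$. After division by $\sigma$, the data are an i.i.d. sample from a unit-variance Gaussian location mixture with an arbitrary mixing measure on $[-1,1]$. We show that $n$ times the minimax risk of this problem tends to infinity.

Let $U$ be uniform on $[-1,1]$, and let $f_0(y)=\int\phi(y-u)\,\mathrm dU(u)$. For polynomials $g$ with $\int g\,\mathrm dU=0$, put

$$Tg(y)=\frac1{f_0(y)}\int\phi(y-u)g(u)\,\mathrm dU(u).$$

Then $|Tg|\le\sup_{[-1,1]}|g|$. The linear map $T$ is injective, because the Fourier transform of $\phi$ has no zeros. For any fixed $d$, we can therefore choose $g_1,\dots,g_d$ whose images are orthonormal in $L^2(f_0\,\mathrm dy)$.

For $\omega\in\{0,1\}^d$, let $g_\omega=n^{-1/2}\sum_j\omega_jg_j$. For large $n$, every $|g_\omega|$ is at most $1/2$ on $[-1,1]$. Then $(1+g_\omega)\,\mathrm dU$ is a probability measure, and its mixture density $f_\omega=f_0(1+Tg_\omega)$ lies between $f_0/2$ and $3f_0/2$. Since $\mathfrak H^2(f,g)=\int(f-g)^2/(\sqrt f+\sqrt g)^2$, orthonormality gives

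$$\frac{\|\omega-\omega'\|_1}{6n}\le\mathfrak H^2(f_\omega,f_{\omega'})\le\frac{\|\omega-\omega'\|_1}{2n}.\tag{C.1}$$

Given an estimator $\hat f$, let $\hat\omega$ minimize $\mathfrak H(\hat f,f_{\hat\omega})$. The triangle inequality and (C.1) give

$$\mathfrak H^2(\hat f,f_\omega)\ge\frac{\|\hat\omega-\omega\|_1}{24n}.$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$, and let $\pi,\pi'$ be the corresponding joint densities of the sample. By the Cauchy–Schwarz inequality and (C.1),

$$\mathbb P_\omega\{\hat\omega_j\ne\omega_j\}+\mathbb P_{\omega'}\{\hat\omega_j\ne\omega'_j\}\ge\int\min(\pi,\pi')\ge\frac12\Big(\int\sqrt{\pi\pi'}\Big)^2\ge\frac12\Big(1-\frac1{4n}\Big)^{2n}\ge\frac14.$$

Averaging over $\omega$ and summing over $j$, we find an $\omega$ with $\mathbb E_\omega\|\hat\omega-\omega\|_1\ge d/8$. Hence the minimax risk is at least $d/(192n)$ for all large $n$. Since $d$ is arbitrary, the claim follows. □
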